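# A Sharp Restart Condition and Restart-Free Convergence for the Active Set Modified Polak–Ribière–Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The active set modified Polak–Ribière–Polyak method of Cheng and Li restarts whenever a reduced gradient falls below a fixed threshold. It is known to have a stationary accumulation point when the level set is bounded and the gradient is Lipschitz continuous. Under the same assumptions, we determine how far the threshold can be lowered. For nonincreasing thresholds $\epsilon_k$, the convergence theorem holds if $\sum\epsilon_k^2=\infty$. For every such sequence with $\sum\epsilon_k^2<\infty$, the method with constant parameters fails on a three-dimensional box. For a fixed threshold, the search directions are square summable. We then show that changing one denominator makes restarts unnecessary. The resulting method finds a $\tau$-stationary point in $O(\tau^{-2})$ iterations. If the Kurdyka–Łojasiewicz property also holds, its iterates have finite length and converge to a stationary point, although no angle condition is imposed.

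**Keywords** Bound constrained optimization · Conjugate gradient method · Restart · Global convergence · Kurdyka–Łojasiewicz property

## 1 Introduction

Minimization over a box occurs directly in applications and as the inner problem of augmented Lagrangian methods. When the dimension is large, one wants a method that stores few vectors and can change many bounds in one iteration. Active set conjugate gradient methods, such as that of Hager and Zhang [1], meet both needs.

Cheng and Li [2] combined the active set estimate of Facchinei, Júdice and Soares [3] with the modified Polak–Ribière–Polyak (PRP) direction of Zhang, Zhou and Li [4]. Their main result [2, Theorem 3.1] states that the directions satisfy $\liminf\|d^k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous. Their method has one ingredient that is absent from [4]. It restarts whenever the previous gradient, restricted to the current free variables, has norm at most a fixed $\epsilon>0$, and the proof divides by $\epsilon^2$. As we shall see, this test eventually causes a restart at every iteration. It is therefore natural to ask whether the threshold can be lowered or removed.

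Wang and Che [5] proved global convergence of a related active set PRP method. Li and Zhou [6] strengthened the unconstrained result of [4] under a different step rule. More recent guarantees rest on a uniform bound for the search direction. Chan--Renous-Legoubin and Royer [7] control the direction by restarts and obtain complexity bounds without constraints. Birgin, Grapiglia and Marcondes [8] correct the direction and obtain an $O(n\tau^{-2})$ bound for an active set method on boxes. Lapucci et al. [9] obtain $O(\tau^{-2})$ for projected momentum methods whose directions are kept gradient related. The proximal conjugate gradient method of Hamana and Narushima [10] bounds the direction by a multiple of the residual, and its accumulation points are stationary. Likewise, the standard Kurdyka–Łojasiewicz (KL) convergence theory [11, 12] needs a relative error bound at every iteration.

In this paper, we replace such bounds by an inequality that holds on average. Under the assumptions of [2], we prove the following results.

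1. For nonincreasing thresholds $\epsilon_k$, the conclusion $\liminf\|d^k\|=0$ holds whenever $\sum\epsilon_k^2=\infty$. For a fixed threshold, it improves to $\sum\|d^k\|^2<\infty$ (Theorem 3.1).
2. This condition is necessary. For every nonincreasing square summable sequence of thresholds, the method with constant parameters can have no stationary accumulation point (Theorem 4.1). The failure is caused by the bounds, since no threshold is needed in [4].
3. With a different denominator, no restart is needed. The method takes $O(\tau^{-2})$ iterations (Theorem 3.2). Under the KL property, the whole sequence converges, with the usual Łojasiewicz rates (Theorem 3.3).

The observation that short steps damp the PRP momentum underlies Property (∗) of Gilbert and Nocedal [13], and it is also used in [2, 4]. The uniformization of the KL inequality follows [14], and the rate exponents are those of [15]. Interpolating a prescribed orbit by disjoint bump functions is a known device; see [16] for an orbit that also accumulates on a circle.

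Section 2 describes the algorithm, and Sect. 3 contains the convergence analysis. Section 4 proves that the restart condition is necessary.

## 2 Motivation and Properties

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $w_I$ for the subvector of $w$ with indices in $I$. The problem is
$$\min f(x),\qquad x\in\Omega:=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$
where $l_i<u_i$, infinite bounds are allowed, and $f$ is continuously differentiable near $\Omega$ with gradient $g$. The continuous function
$$\operatorname{res}(x):=\|P_\Omega(x-g(x))-x\|$$
vanishes exactly at the stationary points. We call $x$ *$\tau$-stationary* if $\operatorname{res}(x)\le\tau$.

As in [2, 3], let $a_i,b_i$ be nonnegative, continuous and bounded functions on $\Omega$, with $a_i(x)>0$ if $x_i=l_i$ and $b_i(x)>0$ if $x_i=u_i$. Fix $A\ge1$ with $a_i,b_i\le A^2$. Put
$$L(x):=\{i:x_i\le l_i+a_i(x)g_i(x)\},\qquad U(x):=\{i:x_i\ge u_i+b_i(x)g_i(x)\}.$$
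Let $F(x)$ contain the remaining indices, and let $E(x):=\{i\in F(x):l_i<x_i<u_i\}$. Define
$$v_i(x):=\begin{cases}l_i-x_i,&i\in L(x),\\ u_i-x_i,&i\in U(x),\\ -g_i(x),&i\in F(x),\end{cases}\qquad \chi(x)^2:=-g(x)^Tv(x).$$
The next theorem shows that $\chi\ge0$ is well defined and measures stationarity.

**Theorem 2.1** *Let $x,z\in\Omega$. Then $L(x)\cap U(x)=\emptyset$, and $\chi(x)=0$ if and only if $x$ is stationary. With all quantities evaluated at $x$,*
$$\|g_F\|\le\chi\le A\|g\|,\qquad \|v\|\le A\chi,\qquad \operatorname{res}(x)\le\chi,\tag{2}$$
$$g^T(x-z)\le\chi^2+\chi\|x-z\|.\tag{3}$$

*Proof* Let $i\in L(x)$, so that $0\le x_i-l_i\le a_ig_i$. If $a_i=0$, then $x_i=l_i$, which is excluded. Hence $a_i>0$ and $g_i\ge0$. The contribution of $i$ to $\chi^2$ is $g_i(x_i-l_i)\le A^2g_i^2$. This contribution is at least each of
$$v_i^2/A^2,\qquad \min\{g_i,x_i-l_i\}^2,\qquad g_i(x_i-z_i).$$
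The set $U(x)$ is symmetric. An index in both sets would have $g_i=0$ and $l_i=x_i=u_i$, which is impossible. Each $i\in F(x)$ contributes $g_i^2$. Summation gives (2) and (3).

If $\chi=0$, then $x$ is stationary by (2). Conversely, at a stationary point, $g_i>0$ forces $x_i=l_i$, so $i\in L(x)$ and $v_i=0$. The case $g_i<0$ is symmetric. Hence $\chi=0$. □

Write $g^k,v^k,\chi_k$ for the values at $x^k$, and put $y^k:=g^{k+1}-g^k$. The search direction is $d^k:=v^k+w^k$, where $w^0:=0$. For $k\ge0$, the vector $w^{k+1}$ vanishes outside $E:=E(x^{k+1})$, and
$$w^{k+1}_E:=\theta_k\Big[\big((g_E^{k+1})^Ty_E^k\big)\,d_E^k-\big((g_E^{k+1})^Td_E^k\big)\,y_E^k\Big].\tag{4}$$
We consider two choices of $\theta_k$.

- **Rule I.** Given thresholds $\epsilon_k\ge0$, set $\theta_k:=\|g_E^k\|^{-2}$ if $\|g_E^k\|>\epsilon_k$, and $\theta_k:=0$ otherwise.
- **Rule II.** Set $\theta_k:=\chi_k^{-2}$.

Rule II never restarts. By the next theorem, its denominator equals $-(g^k)^Td^k$, as in the formula of Liu and Storey [17]. If $\Omega=\mathbb R^n$, it gives the direction of [4].

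**Theorem 2.2** *Under either rule, with $F=F(x^k)$ and $E=E(x^{k+1})$,*
$$(g^k)^Td^k=-\chi_k^2,\qquad (g_F^k)^Td_F^k=-\|g_F^k\|^2,\tag{5}$$
$$\|w^{k+1}\|\le\theta_k\|g_E^{k+1}\|\,\|y^k\|\,\|d^k\|.\tag{6}$$

*Proof* The bracket in (4) is the product of the skew-symmetric matrix $d_E^k(y_E^k)^T-y_E^k(d_E^k)^T$ with $g_E^{k+1}$. It is therefore orthogonal to $g_E^{k+1}$. The norm of the matrix is at most $\|d^k\|\|y^k\|$. □

**Algorithm 2.1**

- Step 0. Choose $x^0\in\Omega$, $\beta,\delta>0$ and $\rho\in(0,1)$. Set $k:=0$.
- Step 1. Stop if $\chi_k=0$.
- Step 2. Compute $d^k$ by Rule I or Rule II, the same rule being used throughout.
- Step 3. Choose any $\beta_k\ge\beta\min\{1,\chi_k^2/\|d^k\|^2\}$. Let $\alpha_k$ be the largest $\alpha\in\{\beta_k\rho^j:j=0,1,\dots\}$ such that
$$f(P_\Omega(x^k+\alpha d^k))\le f(x^k)-\delta\alpha^2\|d^k\|^2.\tag{7}$$
- Step 4. Set $x^{k+1}:=P_\Omega(x^k+\alpha_kd^k)$, increase $k$ by one, and return to Step 1.

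**Remark 2.1** Rule I with $\epsilon_k\equiv\epsilon$ and $\beta_k\equiv\beta$ is the method of [2]. There, Step 4 is printed without the projection. We include it because the line search in [2] tests the projected point and the iterates are stated to be feasible. We do not assume that the unprojected trial points are feasible.

## 3 Convergence Analysis

We keep the hypotheses of [2].

**Assumption 3.1**

(i) The set $D:=\{x\in\Omega:f(x)\le f(x^0)\}$ is bounded.

(ii) The gradient is Lipschitz continuous, with constant $L_g$, on a neighborhood of $D$.

Assumption 3.1 is in force throughout this section. The set $D$ is compact. Choose $r_0>0$ such that the neighborhood in (ii) contains every point of $\Omega$ within distance $r_0$ of $D$. Choose $\gamma>0$ with $\|g\|\le\gamma$ on $D$, and let $f_*:=\min_Df$.

There is $a_-\in(0,1]$ such that
$$x_i-l_i\ge a_-g_i(x),\qquad u_i-x_i\ge-a_-g_i(x)\qquad(x\in D,\ i\in F(x)).\tag{8}$$
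Indeed, compactness gives $\nu>0$ such that, on $D$, we have $a_i(x)\ge\nu$ when $x_i-l_i\le\nu$, and $b_i(x)\ge\nu$ when $u_i-x_i\le\nu$. Then $a_-:=\min\{1,\nu,\nu/\gamma\}$ satisfies (8).

In Lemmas 3.1–3.3, the constants depend only on $\beta,\delta,\rho,A,L_g,r_0,\gamma,a_-$. *They do not depend on the thresholds.* If $g$ is Lipschitz on all of $\Omega$ and $a_i=b_i\equiv a>0$, one can take $r_0=\infty$ and $a_-=\min\{1,a\}$. The constants then depend only on $L_g$ and the parameters of the method.

We assume that the algorithm does not stop, since otherwise it ends at a stationary point. Put
$$\Delta_k:=f(x^k)-f(x^{k+1}),\qquad \sigma_k:=\alpha_k\|d^k\|,\qquad t_k:=\max\Big\{1,\frac{\|d^k\|}{A\chi_k}\Big\}.$$
Then $t_0=1$. By (7), the iterates stay in $D$, and
$$\|x^{k+1}-x^k\|\le\sigma_k\le\sqrt{\Delta_k/\delta},\qquad \|y^k\|\le L_g\sqrt{\Delta_k/\delta},\qquad \sum_k\Delta_k\le f(x^0)-f_*.\tag{9}$$

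The first lemma shows that the projection costs only a second-order term, however many bounds are hit.

**Lemma 3.1** *Step 3 is well defined, and there is $c_0>0$ such that $\Delta_k\ge c_0\chi_k^2/t_k^2$ for all $k$.*

*Proof* We drop the index $k$ and put $x(\alpha):=P_\Omega(x+\alpha d)$. For $i\in L\cup U$, we have $x_i(\alpha)-x_i=\min\{\alpha,1\}d_i$. For $i\in F$, we claim that
$$g_i(x_i(\alpha)-x_i)\le\alpha g_id_i+\frac{\alpha^2d_i^2}{4a_-}.$$
This is clear if the projection does not alter the component. If it moves the component up to $l_i$, then the left side exceeds $\alpha g_id_i$ by $g_i(\alpha|d_i|-(x_i-l_i))$. This excess is nonpositive when $g_i\le0$. When $g_i>0$, (8) bounds it by
$$g_i(\alpha|d_i|-a_-g_i)\le\alpha^2d_i^2/(4a_-).$$
The upper bound is symmetric, so the claim holds.

Let $\Lambda:=\delta+L_g/2+1/(4a_-)$. By (5) and the Lipschitz condition,
$$f(x(\alpha))\le f(x)-\min\{\alpha,1\}\chi^2+(\Lambda-\delta)\alpha^2\|d\|^2\qquad\text{if }\alpha\|d\|\le r_0.\tag{10}$$
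Hence (7) holds for all small $\alpha$. There are now three cases.

If $\sigma>\rho r_0$, then $\Delta\ge\delta\rho^2r_0^2\ge\delta\rho^2r_0^2\chi^2/(A\gamma)^2$.

If $\sigma\le\rho r_0$ and the first trial is accepted, then (10) and $\delta\sigma^2\le\Delta$ give
$$\frac{\Lambda}{\delta}\Delta\ge\min\{\beta_k,1\}\chi^2\ge\frac{\min\{\beta,1\}\chi^2}{A^2t^2}.$$

If $\sigma\le\rho r_0$ and $\alpha_k/\rho$ is rejected, then (10) gives $\Lambda\sigma^2/\rho^2>\min\{\alpha_k/\rho,1\}\chi^2$. Thus either $\sigma^2\ge\rho^2\chi^2/\Lambda$, or $\sigma\ge\rho\chi^2/(\Lambda\|d\|)\ge\rho\chi/(\Lambda At)$. Since $\Delta\ge\delta\sigma^2$, the proof is complete. □

The function $\chi$ need not be continuous. Nevertheless, it cannot fall sharply unless $f$ decreases accordingly.

**Lemma 3.2** *There is $C>0$ such that $\chi_k\le C(\chi_{k+1}+\sqrt{\Delta_k})$ for all $k$.*

*Proof* If $\sigma_k>r_0$, then $\chi_k\le A\gamma\sigma_k/r_0$, and (9) gives the result. Otherwise, $(g^k)^T(x^k-x^{k+1})\le\Delta_k+L_g\sigma_k^2/2$.

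By (8), the point $z:=x^k+a_-v^k$ is feasible, and $\|x^{k+1}-z\|\le\sigma_k+A\chi_k$. Applying (3) at $x^{k+1}$, we obtain
$$\begin{aligned}a_-\chi_k^2&=(g^k)^T(x^k-x^{k+1})+(g^{k+1}-y^k)^T(x^{k+1}-z)\\&\le\Delta_k+\tfrac12L_g\sigma_k^2+\chi_{k+1}^2+(\chi_{k+1}+L_g\sigma_k)(\sigma_k+A\chi_k).\end{aligned}$$
With $B:=\chi_{k+1}+\sqrt{\Delta_k}$, (9) shows that $\chi_k^2$ is at most a constant times $B^2+B\chi_k$. Hence $\chi_k$ is at most a constant times $B$. □

Let $h_k:=\epsilon_k$ under Rule I and $h_k:=\chi_k$ under Rule II. When $h_k>0$, define
$$q_k:=\frac{\sqrt{\Delta_k}}{h_k},\qquad R_k:=\frac{\Delta_k}{\min\{\chi_k,h_k\}^2}.$$
We shall use the following elementary fact. For each $K>0$, there is $c>0$ such that
$$K(q+q^2)\le\exp(q^2/c-1)\qquad(q\ge0).\tag{11}$$
It follows from $Kq\le e^{-1}+eK^2q^2/4$ and $1+s\le e^s$.

The next lemma is the central estimate. Individual steps may be poor, but every initial segment of the iteration makes progress on average.

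**Lemma 3.3** *There are $C_1,c>0$ such that, whenever $h_0,\dots,h_{N-1}>0$,*
$$t_{k+1}\le1+C_1(q_k+q_k^2)t_k\quad(k<N),\tag{12}$$
$$\sum_{k=0}^{N-1}R_k\ge cN.\tag{13}$$

*Proof* By (2), $t_{k+1}\le1+\|w^{k+1}\|/(A\chi_{k+1})$. Also, $\|g_E^{k+1}\|\le\chi_{k+1}$ and $\|d^k\|\le A\chi_kt_k$. Under Rule II, (6) therefore gives $t_{k+1}\le1+t_k\|y^k\|/\chi_k$, and (12) follows from (9).

Under Rule I, we may suppose that $G:=\|g_E^k\|>\epsilon_k$, since otherwise $w^{k+1}=0$. Lemma 3.2 gives
$$\frac{\|g_E^{k+1}\|\chi_k}{\chi_{k+1}}\le C\big(\|g_E^{k+1}\|+\sqrt{\Delta_k}\big)\le C\big(G+\|y^k\|+\sqrt{\Delta_k}\big).$$
By (6),
$$t_{k+1}\le1+Ct_k\frac{\|y^k\|}{G^2}\big(G+\|y^k\|+\sqrt{\Delta_k}\big),$$
and (12) again follows from (9).

Now $q_k^2\le R_k$, and Lemma 3.1 gives $1\le\sqrt{R_k/c_0}\,t_k$. Thus (12) and (11) imply
$$t_{k+1}\le(C_1+c_0^{-1/2})\big(\sqrt{R_k}+R_k\big)t_k\le\exp(R_k/c-1)\,t_k.$$
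Multiply these inequalities and use $t_0=1\le t_N$. This proves (13). □

**Lemma 3.4** *Suppose that $\sum_{k=j}^{N-1}r_k\ge c'(N-j)-K$ for $j<N\le M$, where $K\ge0$. If $\lambda_k\ge0$ is nonincreasing, then*
$$\sum_{k=j}^{M-1}\lambda_kr_k\ge c'\sum_{k=j}^{M-1}\lambda_k-K\lambda_j.$$

*Proof* Let $S_N:=\sum_{k=j}^{N-1}(r_k-c')\ge-K$. Summation by parts gives
$$\sum_{k=j}^{M-1}\lambda_k(r_k-c')=\lambda_{M-1}S_M+\sum_{k=j}^{M-2}(\lambda_k-\lambda_{k+1})S_{k+1}\ge-K\lambda_j.\qquad\square$$

We can now strengthen [2, Theorem 3.1]. Let $\bar\chi_k:=\min_{j\le k}\chi_j$, and let $c$ be the constant of Lemma 3.3.

**Theorem 3.1** *Let Assumption 3.1 hold, and use Rule I with nonincreasing thresholds.*

(i) *We have*
$$\sum_{k=0}^\infty\min\{\bar\chi_k,\epsilon_k\}^2\le\frac{f(x^0)-f_*}{c}.\tag{14}$$

(ii) *If $\sum\epsilon_k^2=\infty$, then $\liminf\|d^k\|=0$, and some accumulation point is stationary.*

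(iii) *If $\epsilon:=\inf\epsilon_k>0$, then $\sum(\|d^k\|^2+\chi_k^2)<\infty$, and every accumulation point is stationary. A $\tau$-stationary point is reached within $(f(x^0)-f_*)/(c\min\{\tau,\epsilon\}^2)$ iterations.*

*Proof* (i) The weights $\lambda_k:=\min\{\bar\chi_k,\epsilon_k\}^2$ are nonincreasing. As long as they are positive, they satisfy $\lambda_kR_k\le\Delta_k$. Apply (13), Lemma 3.4 and (9).

(ii) Suppose that $\|d^k\|\ge\eta>0$ for all large $k$. If $t_k\le2$, then Lemma 3.1 gives $\Delta_k\ge c_0\|d^k\|^2/(16A^2)$. Since $\Delta_k\to0$, there is $j$ such that $t_k>2$ and $\|d^k\|\ge\eta$ for all $k\ge j$. For these $k$, we have $\|v^k\|<\|d^k\|/2$, so $\|d^k\|\le2\|w^k\|$.

Use $\|g_E^{k+1}\|\le\|g_E^k\|+\|y^k\|$ in (6). By (9) and (11), there are $K,c'>0$ such that
$$\|d^{k+1}\|\le K(q_k+q_k^2)\|d^k\|\le\exp(q_k^2/c'-1)\|d^k\|\qquad(k\ge j).$$
Consequently,
$$\sum_{k=j}^{N-1}q_k^2\ge c'(N-j)-c'\log(\|d^j\|/\eta)\qquad(N>j).$$
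Lemma 3.4 with $\lambda_k=\epsilon_k^2$ now gives $\sum\Delta_k=\sum\epsilon_k^2q_k^2=\infty$, contradicting (9). Hence $\liminf\|d^k\|=0$. The last assertion follows from $\operatorname{res}(x^k)^2\le\chi_k^2\le\gamma\|d^k\|$ and compactness.

(iii) Here $q_k\to0$, so (12) shows that $t_k$ is bounded. Lemma 3.1 then gives $\sum\chi_k^2<\infty$, and $\|d^k\|\le At_k\chi_k$ gives $\sum\|d^k\|^2<\infty$. The remaining assertions follow from (2) and (14). □

**Remark 3.1** In case (iii), $\|g^k_{E(x^{k+1})}\|\le\chi_{k+1}+\|y^k\|\to0$. Thus a method with a fixed threshold restarts at every iteration from some point on.

Under Rule II, the threshold disappears from both the method and the bound.

**Theorem 3.2** *Let Assumption 3.1 hold, and use Rule II. Then*
$$\sum_{k=0}^\infty\bar\chi_k^2\le\frac{f(x^0)-f_*}{c}.$$
*In particular, some accumulation point is stationary, and a $\tau$-stationary point is reached within $(f(x^0)-f_*)/(c\tau^2)$ iterations.*

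*Proof* Apply (13) and Lemma 3.4 with $\lambda_k=\bar\chi_k^2$, and then use (9) and (2). □

The order $\tau^{-2}$ is the best dimension-free order for first-order methods on functions with Lipschitz gradient, even without constraints [18].

We turn to convergence of the whole sequence. Let $N_\Omega(x)$ be the normal cone of $\Omega$ at $x$. Problem (1) has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$ with the following properties. First, $\varphi(0)=0$, and $\varphi$ is $C^1$ on $(0,\eta)$ with $\varphi'>0$. Second,
$$\varphi'(f(x)-f(\bar x))\,\operatorname{dist}(0,g(x)+N_\Omega(x))\ge1\tag{15}$$
for all $x\in\Omega$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. The property holds *with exponent* $p\in[1/2,1)$ if $\varphi'(t)$ can be taken to be a multiple of $t^{-p}$. If $f$ is real analytic or semialgebraic, it holds with some exponent at every point [19].

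**Theorem 3.3** *Let Assumption 3.1 hold, and suppose that (1) has the KL property at every stationary point in $D$. Use Rule II, or use Rule I with nonincreasing thresholds satisfying $\liminf k\epsilon_k^2>0$. Then*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$
*and $x^k$ converges to a stationary point $x^*$.*

*Suppose also that the property holds at $x^*$ with exponent $p$. If $p=1/2$, then $f(x^k)$ and $x^k$ converge R-linearly. If $p>1/2$, then*
$$f(x^k)-f(x^*)=O\big(k^{-1/(2p-1)}\big),\qquad \|x^k-x^*\|=O\big(k^{-(1-p)/(2p-1)}\big).$$

*Proof* Under Rule I, $R_k\le\Delta_k/\chi_k^2+\Delta_k/\epsilon_k^2$. Since $\epsilon_k^{-2}=O(k)$ and $\sum\Delta_k<\infty$, Kronecker's lemma gives $\sum_{k<N}\Delta_k/\epsilon_k^2=o(N)$. Under either rule, (13) therefore yields $K\ge0$ such that
$$\sum_{k<N}\frac{\Delta_k}{\chi_k^2}\ge\frac c2N-K\qquad(N\ge1).\tag{16}$$

Let $f_\infty:=\lim f(x^k)$ and $e_k:=f(x^k)-f_\infty>0$. The set $X$ of accumulation points is compact, $f=f_\infty$ on $X$, and $\operatorname{dist}(x^k,X)\to0$. Inequality (15) also holds at nonstationary points, because the distance in it is at least $\operatorname{res}(x)$. Cover $X$ by finitely many of the corresponding neighborhoods and add their functions $\varphi$. This gives one $\varphi$ for which (15) holds near $X$, with $f(\bar x)=f_\infty$.

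We next transfer (15) to $\chi$. Put $C_2:=1+L_gA^2/2$ and
$$\psi(t):=(1+L_gA)\varphi'(t/2)+\sqrt{2C_2/t}.$$
This function is nonincreasing and integrable at $0$. We claim that
$$\chi_k\psi(e_k)\ge1\qquad\text{for all large }k.\tag{17}$$
This is immediate if $\chi_k^2\ge e_k/(2C_2)$.

Otherwise, let $\hat x$ be obtained from $x^k$ by moving the components in $L(x^k)\cup U(x^k)$ to their bounds. Then $\|\hat x-x^k\|\le A\chi_k$, which is small when $k$ is large. Hence
$$|f(\hat x)-f(x^k)|\le C_2\chi_k^2<e_k/2,$$
and (15) applies at $\hat x$. The vector that equals $-g_i^k$ on $L(x^k)\cup U(x^k)$ and vanishes elsewhere belongs to $N_\Omega(\hat x)$. Therefore
$$\operatorname{dist}(0,g(\hat x)+N_\Omega(\hat x))\le\|g^k_{F(x^k)}\|+L_g\|\hat x-x^k\|\le(1+L_gA)\chi_k.$$
Since $f(\hat x)-f_\infty>e_k/2$ and $\varphi'$ is nonincreasing, (17) follows.

By (16) and (17), there are $j$ and $K'\ge0$ such that
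$$\sum_{k=j}^{N-1}\Delta_k\psi(e_k)^2\ge\frac c2(N-j)-K'\qquad(N>j).\tag{18}$$
On the other hand, monotonicity of $\psi$ gives
$$\sum_{k\ge j}\Delta_k\psi(e_k)\le\int_0^{e_j}\psi(t)\,dt<\infty.$$
Apply Lemma 3.4 to (18) with the nonincreasing weights $\lambda_k=1/\psi(e_k)$. It gives $\sum_{k\ge j}1/\psi(e_k)<\infty$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge j}\sqrt{\Delta_k}\le\Big(\sum_{k\ge j}\Delta_k\psi(e_k)\Big)^{1/2}\Big(\sum_{k\ge j}\frac1{\psi(e_k)}\Big)^{1/2}<\infty.$$
Finite length follows from (9). The limit is stationary by Theorem 3.1(ii) or Theorem 3.2.

For the rates, we now have $X=\{x^*\}$ and may take $\psi(t)\le C_3t^{-p}$ for small $t$. Then (18) gives
$$\frac c2(N-j)-K'\le C_3^2\int_{e_N}^{e_j}t^{-2p}\,dt,$$
which proves the estimates for $e_N$. Finally, (9) gives
$$\sum_{k=N}^{2N-1}\|x^{k+1}-x^k\|\le\sqrt{Ne_N/\delta}.$$
Summing this bound over $N,2N,4N,\dots$ proves the estimates for $\|x^N-x^*\|$. □

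**Remark 3.2** Lemma 3.3 does not require monotone thresholds. Hence Theorems 3.2 and 3.3 also hold, with a different constant, for Rule I with the relative thresholds $\epsilon_k=\vartheta\chi_k$, where $\vartheta>0$ is fixed.

## 4 Necessity of the Restart Condition

We now show that the condition in Theorem 3.1(ii) cannot be weakened. In the example, two free variables travel around a circle with a very small gradient. Their momentum forces the step sizes to be summable, so a third variable, which is estimated to be active, never approaches its bound.

**Theorem 4.1** *Fix $\beta,\delta,a>0$ and $\rho\in(0,1)$. Use Rule I with $\beta_k\equiv\beta$ and $a_i=b_i\equiv a$. Let $\epsilon_k\ge0$ be nonincreasing with $\sum\epsilon_k^2<\infty$. Then there are a compact box $\Omega\subset\mathbb R^3$, a function $f$ with Lipschitz gradient on $\mathbb R^3$, and a point $x^0\in\Omega$ such that*
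$$\inf_k\operatorname{res}(x^k)>0,\qquad\|d^k\|\to\infty.$$
*In particular, no accumulation point is stationary.*

*Moreover, there is $c_*>0$, depending only on $\beta,\delta,a,\rho$, with the following property. If $\sum\epsilon_k^2\le c_*$, one can arrange that $\operatorname{res}(x^k)\ge\min\{1,a/2\}$ for all $k$, with the size of $\Omega$, the Lipschitz constant and $f(x^0)-f_*$ bounded in terms of these four parameters.*

*Proof* Replacing $f,\Omega,x^0,\epsilon_k$ by $S^2f(\cdot/S),S\Omega,Sx^0,S\epsilon_k$ multiplies all iterates and directions by $S$. We may therefore assume that $\sum\epsilon_k^2\le c_*$. We first fix a large integer $m_0$ and then a small $c_*$, both depending only on the four parameters. Points are written $x=(p,z)\in\mathbb C\times\mathbb R$.

*Step 1: the iterates.* Put $\delta':=\delta/\sqrt\rho$, $\kappa:=\sqrt{a/(4\delta')}$ and $\bar\alpha_m:=\beta\rho^m$. Take $c_*$ so small that $16\epsilon_0^2/\kappa^2\le\bar\alpha_{m_0}$. For $m\ge m_0$, let $n_m$ be the number of $k\ge0$ with
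$$\bar\alpha_{m+1}<16\epsilon_k^2/\kappa^2\le\bar\alpha_m.$$
Divide the indices $k\ge1$ into consecutive blocks $m=m_0,m_0+1,\dots$ of lengths $n_m+\lceil4/(\kappa\sqrt{\bar\alpha_m})\rceil$. Set $\alpha_k:=\bar\alpha_m$ in block $m$.

An index in block $m$ exceeds the number of $i\ge0$ with $16\epsilon_i^2/\kappa^2>\bar\alpha_m$. Since the thresholds are nonincreasing,
$$\epsilon_k\le\kappa\sqrt{\alpha_k}/4\qquad(k\ge1).\tag{19}$$
For large $m_0$ and small $c_*$, we also have
$$\sum_{k\ge1}\alpha_k\le\frac{16c_*}{\rho\kappa^2}+\sum_{m\ge m_0}\Big(\frac{4\sqrt{\bar\alpha_m}}{\kappa}+\bar\alpha_m\Big)\le\frac12.$$

Let $z_1:=a$ and $z_{k+1}:=(1-\alpha_k)z_k$, so that $a/2\le z_k\le a$. Define $\ell_k>0$ by
$$\delta'(\ell_k^2+\alpha_k^2z_k^2)=\alpha_kz_k.\tag{20}$$
For large $m_0$, we have $\kappa\sqrt{\alpha_k}\le\ell_k\le2\kappa\sqrt{\alpha_k}<1$. Starting at $p_1:=1$, place the points $p_k$ counterclockwise on the unit circle with $|p_{k+1}-p_k|=\ell_k$. Step $k$ covers an angle between $\kappa\sqrt{\alpha_k}$ and $\pi\kappa\sqrt{\alpha_k}$. Hence every block covers an angle greater than $\pi$. Put
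$$x^k:=(p_k,z_k),\qquad \zeta_k:=(p_{k+1}-p_k)/\alpha_k.$$
Then $x^{k+1}=x^k+\alpha_k(\zeta_k,-z_k)$.

*Step 2: separation.* There is $\kappa_1>0$, depending only on the four parameters, such that
$$\|x^j-x^k\|\ge\kappa_1\sqrt{\alpha_k}\qquad(j,k\ge1,\ j\ne k).\tag{21}$$
If the total angle between the two iterates is at most $\pi$, then $|p_j-p_k|\ge\kappa\sqrt{\alpha_k}$.

Otherwise, among the steps between them, those with $\alpha_i\ge\rho\alpha_k$ cover an angle of at least $\pi$. Indeed, these are either all the steps between them, or they include the whole block following that of $k$. Such a step lowers $z$ by $\alpha_iz_i$, which is at least $a\sqrt{\rho\alpha_k}/(2\pi\kappa)$ times its angle. Thus $|z_j-z_k|\ge a\sqrt{\rho\alpha_k}/(2\kappa)$, and (21) holds.

*Step 3: the gradients.* We construct planar gradients $\xi_k\in\mathbb C$ for which the unrestarted formula produces the directions $\zeta_k$. For plane vectors $\xi,y,\zeta$,
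$$\langle\xi,y\rangle\zeta-\langle\xi,\zeta\rangle y=\operatorname{Im}(\bar y\zeta)\,\mathrm i\xi.$$
Suppose that the previous gradient and direction satisfy $\zeta=(-1+\mathrm iT)\xi$ with $T$ real. For a new gradient $\xi'$, formula (4) with $\theta=|\xi|^{-2}$ then gives
$$\zeta'=(-1+\mathrm iT')\xi',\qquad T'=T\big(\operatorname{Re}(\xi'/\xi)-1\big)+\operatorname{Im}(\xi'/\xi).\tag{22}$$

We therefore seek real numbers $T_k$ and define $\xi_k:=\zeta_k/(-1+\mathrm iT_k)$. For $k\ge2$, write $T=T_{k-1}$, $T_k=sT$ and $\omega=\zeta_k/\zeta_{k-1}$. Substituting $\xi_k/\xi_{k-1}=\omega(1-\mathrm iT)/(1-\mathrm isT)$ shows that (22) is equivalent to
$$(1+s)(s^2+T^{-2})=(1+T^{-2})\big(s\operatorname{Re}\omega+T^{-1}\operatorname{Im}\omega\big).\tag{23}$$

Let $\omega_0:=(\alpha_{k-1}/\alpha_k)^{1/2}\in\{1,\rho^{-1/2}\}$. By (20), $\omega-\omega_0\to0$ uniformly in $k$ as $m_0\to\infty$. If also $|T|\to\infty$, the cubic (23) tends to $s(s^2+s-\omega_0)=0$. Its nonzero roots are simple, and equal
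$$s_\pm(\omega_0)=\tfrac12\big(-1\pm\sqrt{1+4\omega_0}\big).$$
Hence (23) has a real root close to each of them. Note that $s_+(1)=0.618\ldots$, $s_-(1)=-1.618\ldots$, and
$$|s_\pm(1)|\le|s_\pm(\omega_0)|\le\omega_0|s_\pm(1)|.$$

Put $\mu_k:=\alpha_k|T_k|$, and start with $T_1:=1/\alpha_1$. Choose the root near $s_+$ if $\mu_{k-1}\ge1$, and the root near $s_-$ otherwise. Provided that $\mu_{k-1}\ge\rho/3$ and $m_0$ is large, these roots exist, and $\mu_k/\mu_{k-1}$ lies in the following intervals.

| | $\mu_{k-1}\ge1$ | $\mu_{k-1}<1$ |
|---|---|---|
| $k-1$ and $k$ in the same block | $[0.6,\,0.7]$ | $[1.6,\,1.7]$ |
| $k$ starts a new block | $[0.6\rho,\,0.7]$ | $[1.6\rho,\,1.7]$ |

In particular, $\mu_k\le1.7$, and $\mu_k\ge\min\{0.6,1.6\mu_{k-1}\}$ within a block. For large $m_0$, all blocks are so long that a block starting with $\mu\ge\rho/3$ ends with $\mu\ge0.6$. The next block then starts with $\mu\ge0.36\rho>\rho/3$. By induction, the construction continues indefinitely with $\rho/3\le\mu_k\le1.7$. Together with (19), this gives
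$$\epsilon_k<\tfrac12\kappa\sqrt{\alpha_k}\le|\xi_k|\le\frac{6\kappa}{\rho}\sqrt{\alpha_k}\qquad(k\ge1).\tag{24}$$

To start the iteration, define
$$\xi_0:=\frac{\xi_1}{\mathrm iT_1},\qquad x^0=(p_0,z_0):=x^1+\beta(\xi_0,1).$$
Then (22) holds for the first update, with $T=0$ and $\zeta=-\xi_0$. The nonzero number $\xi_0$ does not depend on the thresholds. We decrease $c_*$ so that $\epsilon_0<|\xi_0|$.

*Step 4: the objective.* Let $\phi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in the open unit ball. Define $f(x):=z+\sum_{k\ge0}B_k(x)$, where
$$B_0(x):=\big(M+\langle\xi_0,p-p_0\rangle\big)\,\phi\Big(\frac{2(x-x^0)}{\beta}\Big),$$
$$B_k(x):=\langle\xi_k,p-p_k\rangle\,\phi\Big(\frac{x-x^k}{\eta\sqrt{\alpha_k}}\Big)\qquad(k\ge1).$$
Take $M:=\beta|\xi_0|+\delta\beta^2(1+|\xi_0|^2)$, so that $B_0\ge0$. Take $0<\eta<\kappa_1/2$ with $\eta\sqrt{\alpha_1}<\beta/2$. By (21) and $z_0=a+\beta$, the supports are disjoint.

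By (24), there is $C$, independent of $k$ and $\eta$, such that for $k\ge1$,
$$|B_k|\le C\eta\alpha_k,\qquad\|\nabla B_k\|\le C\sqrt{\alpha_k},\qquad\|\nabla^2B_k\|\le C/\eta.$$
The series therefore converges in $C^1$, and the gradients of its partial sums are uniformly Lipschitz. So $f$ has a Lipschitz gradient. Moreover,
$$g(x^k)=(\xi_k,1)\quad(k\ge0),\qquad f(x^k)=z_k\quad(k\ge1).$$

Let $\Omega:=[-b,b]^2\times[0,b]$, with $b$ so large that the first two variables belong to $E(x^k)$ for all $k$, and $z_0<b$. The third variable belongs to $F(x^0)$, because $z_0>a$. It belongs to $L(x^k)$ for $k\ge1$, because $z_k\le a$.

*Step 5: the line search.* At $x^0$, we have $d^0=-(\xi_0,1)$. The first trial point is $x^1$, and it is accepted by the choice of $M$.

Suppose that the algorithm has reached $x^k$, where $k\ge1$. No restart occurs, because $|\xi_{k-1}|>\epsilon_{k-1}$. By Step 3, $d^k=(\zeta_k,-z_k)$. By (20) and $\delta'>\delta$, the step $\alpha_k$ satisfies (7) and leads to $x^{k+1}$.

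It remains to reject every trial step $\alpha\ge\alpha_k/\rho$. Put $x':=P_\Omega(x^k+\alpha d^k)$ and $\sigma:=\alpha\|d^k\|\ge\|x'-x^k\|$. By (20), the third coordinate decreases by at most
$$\alpha z_k=\delta'\sigma^2\alpha_k/\alpha\le\sqrt\rho\,\delta\sigma^2.$$
Suppose that $x'$ lies in the support of some $B_j$ with $j\ge1$. If $j=k$, then $\sigma\ge\kappa\sqrt{\alpha_j}$. If $j\ne k$, then $\sigma\ge\kappa_1\sqrt{\alpha_j}/2$ by (21). In either case, $B_j(x')\ge-C'\eta\sigma^2$, with $C'$ independent of $\eta$. Since $B_0\ge0$,
$$f(x')\ge f(x^k)-(\sqrt\rho\,\delta+C'\eta)\sigma^2>f(x^k)-\delta\sigma^2$$
once $\eta$ is small enough. Thus the trial is rejected.

The algorithm therefore generates the prescribed sequence. We have
$$\operatorname{res}(x^k)\ge\min\{1,z_k\}\ge\min\{1,a/2\},\qquad \|d^k\|\ge\kappa/\sqrt{\alpha_k}\to\infty.$$
All the bounds on $\Omega$ and $f$ depend only on $\beta,\delta,a,\rho$. □

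**Corollary 4.1** *Use Rule I with $\beta_k\equiv\beta$ and $a_i=b_i\equiv a>0$.*

(i) *For nonincreasing thresholds, $\liminf\|d^k\|=0$ holds for every problem satisfying Assumption 3.1 on which the algorithm does not stop if and only if $\sum\epsilon_k^2=\infty$. The same condition characterizes the existence of a stationary accumulation point for every such problem.*

(ii) *For a fixed threshold $\epsilon>0$ and $\tau<\min\{1,a/2\}$, reaching a $\tau$-stationary point can take at least $\lfloor c_*/\epsilon^2\rfloor$ iterations, on three-dimensional problems whose size, Lipschitz constant and initial gap are bounded independently of $\epsilon$.*

*Proof* Part (i) combines Theorems 3.1 and 4.1. For (ii), let $N:=\lfloor c_*/\epsilon^2\rfloor$. Apply Theorem 4.1 with $\epsilon_k=\epsilon$ for $k<N$ and $\epsilon_k=0$ afterwards. The iterates $x^0,\dots,x^N$ coincide with those of the method with the fixed threshold. □

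Thus the factor $\epsilon^{-2}$ in Theorem 3.1(iii) is unavoidable for Rule I. By Theorem 3.2, it is absent for Rule II.

## 5 Conclusions

Under the assumptions of Cheng and Li, their convergence theorem extends to nonincreasing restart thresholds exactly when the thresholds are not square summable. A fixed threshold gives square summable directions, but it eventually suppresses all momentum, and lowering it worsens the worst-case iteration count. Normalizing the momentum by $-(g^k)^Td^k$ removes the threshold. That method has an $O(\tau^{-2})$ iteration bound, and its iterates converge under the KL property.

Without the KL property, we have proved only the existence of a stationary accumulation point for Rule II and for vanishing thresholds with $\sum\epsilon_k^2=\infty$. Our bounds count iterations, each with one gradient evaluation, and do not count the function evaluations in the line search. We have not studied numerical performance.
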